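# Default Ambiguity: How Many Credit Default Swaps Make Clearing Hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A financial network with debts and credit default swaps (CDSs) can have many clearing solutions. Papp and Wattenhofer proved that the best one is NP-hard to approximate to an $n^{1-\epsilon}$ factor, using networks with an unbounded number of CDSs. We determine exactly how many CDSs are needed, in networks where there are no default costs and every bank has positive funds.

With one CDS, the entire solution space can be described in polynomial time. With two, there can be $2^{\Omega(n)}$ different sets of defaulting banks, and the $n^{1-\epsilon}$ inapproximability holds for all ten objectives of Papp and Wattenhofer, even if every contract has weight 1. If we only ask for an arbitrary $\epsilon$-approximate solution, with $\epsilon$ given in binary, the threshold is one higher: the problem is solvable in polynomial time with two CDSs, and PPAD-complete with three.

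## 1 Introduction

After a shock, a financial authority has to determine which banks have failed and how much they can still pay. This is the *clearing problem*. It is easy when all contracts are plain debts. If banks also trade credit default swaps (CDSs), whose payments depend on the default of a third bank, there may be many solutions, and the authority has to choose among them.

Papp and Wattenhofer [1] showed that this choice is intractable for a wide range of objectives. They also showed that it stays intractable under several restrictions that a regulator might impose, such as uniform contract weights or positive funds at every bank. However, their networks contain a CDS for every logical gate of a formula. One could therefore hope that the difficulty grows gradually with the number of CDSs, and that a debt network with a handful of CDSs is still manageable.

Our first main result shows that this hope already fails at two. A network with two CDSs can have exponentially many solutions, and all ten inapproximability results of [1] hold for such networks, with unit weights and positive funds imposed at the same time. The number two is optimal. If funds are positive and there is only one CDS, then the solution space has $O(n)$ components, which we can compute efficiently.

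We then consider an authority that accepts any solution. Here two CDSs can be handled in polynomial time, while three make the problem PPAD-complete. For networks with positive funds and no default costs, this gives a complete classification.

| Number of CDSs | Default sets (worst case) | Best solution | Any $\epsilon$-solution ($\epsilon$ in binary) |
|---|---|---|---|
| 1 | at most $2n+1$ | polynomial time* | polynomial time |
| 2 | $2^{\Omega(n)}$ | NP-hard within $n^{1-\epsilon}$ | polynomial time |
| 3 or more | $2^{\Omega(n)}$ | NP-hard within $n^{1-\epsilon}$ | PPAD-complete |

\*Exactly for nine objectives, and to any given number of digits for the tenth.

With so few CDSs, the computation has to be carried out by the debts. This seems unpromising, because the losses in a debt network are convex functions of the money that enters it. If this money varies along a line, each bank changes its status at most twice. The main idea of the paper is that the picture is entirely different along a conic: there, a debt network can extract the binary digits of a point and evaluate any Boolean circuit on them. Two CDSs suffice to confine the payments to a conic. PPAD-hardness requires two conics, and we obtain these from only three CDSs by building the second conic out of the deviation from the first.

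Our lower bounds rely on high precision. The NP-hardness results concern exact solutions, as in [1], although the good and bad solutions are a constant distance apart. The PPAD-hardness result uses an exponentially small tolerance and three exponentially large weights.

## 2 Related Work

The debt-only model is due to Eisenberg and Noe [2], who also observed that clearing payments are concave in the funds. Schuldenzucker, Seuken and Battiston [3, 4] added CDSs. They showed that solutions can be ambiguous, that finding an approximate solution is PPAD-complete, and that several questions about the solution space are NP-hard. The objectives that we study come from [1].

Later work strengthened these results in other directions. Exact clearing is FIXP-complete [5], and deciding whether a given bank can survive is $\exists\mathbb R$-complete [7]. The constant tolerance for PPAD-hardness was raised in [6, 7], and Čertík [8] determined its exact threshold. Hardness also persists if a single bank sells all the CDSs [6]. In all of these reductions, the number of CDSs grows with the input.

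Our convex circuits are a form of input convex neural networks [9]; see [10] for results on their expressive power. Iterating the tent map is a standard way to obtain many oscillations from depth [11]. Yarotsky [12] builds the square function from tent maps, while we go in the opposite direction, using convex operations only. We also use the classical two-wire encoding of Boolean values, and the averaging technique of [14, 15]. Reducing a discrete planar fixed point problem [13] to a piecewise linear circuit follows Mehta [16], and locating a fixed point by bisection and winding numbers is a known method [17].

## 3 Model definition

### 3.1 Banks and contracts

We use the loss-free model of [1, 3] throughout. There is a set $B$ of $n$ banks, and bank $v$ has *funds* $e_v\ge0$. A *debt* of weight $\delta_{u,v}$ obliges $u$ to pay $\delta_{u,v}$ to $v$. A *CDS* of weight $\delta^w_{u,v}$ obliges $u$ to pay $\delta^w_{u,v}(1-r_w)$ to $v$, where $r_w\in[0,1]$ is the *recovery rate* of the *reference bank* $w$. The banks in a contract are distinct, and all input numbers are rational. The number of CDSs is the number of triples with $\delta^w_{u,v}>0$.

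For $r\in[0,1]^B$, the liabilities and assets are
$$l_{u,v}=\delta_{u,v}+\sum_w\delta_{u,v}^w(1-r_w),\qquad l_u=\sum_v l_{u,v},\qquad a_v=e_v+\sum_u r_u\,l_{u,v}.$$
Let $\Phi_v(r)=\min(1,a_v/l_v)$, with $\Phi_v(r)=1$ if $l_v=0$. We call $r$ a *solution* if $r=\Phi(r)$, and an *$\epsilon$-solution* if $\|r-\Phi(r)\|\le\epsilon$. Norms and Lipschitz constants always refer to the maximum norm. The set of solutions is denoted by $S$. Bank $v$ is *in default* if $r_v<1$, and its *equity* is $q_v=(a_v-l_v)^+$, where $x^+=\max(x,0)$.

A system is *regular* if $e_{\min}=\min_v e_v>0$. In this case $\Phi$ is continuous, so a solution exists. A system is *unit-weight* if every contract has weight 1.

### 3.2 Objective functions

The following ten problems from [1] each ask for an optimal element of $S$.

- **MinDefault** and **MaxSurviving** count the banks that are, respectively are not, in default.
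- **MinUnpaid** and **MaxPaid** measure $\sum_v(1-r_v)l_v$ and $\sum_v r_vl_v$.
- **MaxPrefer** and **MinLeastPrefer** count the banks whose equity equals its maximum, respectively its minimum, over $S$.
- **MaxEquity**$(v)$ and **MinEquity**$(v)$ measure $q_v$, and **MinDiff**$(v,v')$ measures $|q_v-q_{v'}|$.
- **MinDist**, defined for finite $S$, measures $\frac1{|S|}\sum_{r'\in S}\sum_v|r_v-r_v'|$.

## 4 The solution space with one CDS

**Previous work.** A regular debt-only system has a unique solution, which can be computed exactly in polynomial time [2]. In such a system, call $r\in[0,1]^B$ *feasible* if $r_vl_v\le a_v$ for all $v$, that is, if $r\le\Phi(r)$. Since $\Phi$ is monotone, the Knaster–Tarski theorem shows that the solution dominates every feasible vector.

**Varying the debts.** Fixing the recovery rate of a reference bank turns a CDS into a debt. We therefore begin by studying how the solution depends on the debt weights.

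**Lemma 1.** *If two regular debt-only systems have the same funds, and their weights differ by a total of $\Delta$, then their solutions satisfy $\|r-r'\|\le\Delta/e_{\min}$.*

*Proof.* Let $\theta=1-\Delta/e_{\min}$; we may assume $\theta>0$. Suppose that the debts leaving and entering $v$ differ by $\Delta_{\rm out}$ and $\Delta_{\rm in}$ in total. Then
$$\theta r_vl_v'\le\theta a_v(r)+\Delta_{\rm out}\le\theta a_v(r)+(1-\theta)e_v-\Delta_{\rm in}\le a_v'(\theta r).$$
Thus $\theta r$ is feasible in the second system, and $r'\ge\theta r$. The claim follows by symmetry. ∎

**Lemma 2.** *In a regular debt-only system, increase $\delta_{u,v}$ by $\tau\in[0,\delta]$, and let $\rho(\tau)$ be the solution. In polynomial time, we can partition $[0,\delta]$ into at most $2n+1$ intervals (possibly single points) on which the set of defaulting banks is constant. On each interval, we can express all recovery rates and payments as quotients of affine functions of $\tau$, with a common positive denominator.*

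*Proof.* We first show that each bank $z$ is solvent on an interval of values $\tau$. Suppose that $\rho_z(\tau_1)=\rho_z(\tau_2)=1$ and $\tau_1<\tau<\tau_2$. Write $p$ for the payment on the added debt. The feasibility conditions are then linear inequalities in $(r,p)$ that do not contain $\tau$. Hence they hold on the whole segment between the two points $(\rho(\tau_i),\tau_i\rho_u(\tau_i))$.

On this segment $r_u>0$, and $p/r_u$ moves continuously from $\tau_1$ to $\tau_2$. At a point where $p/r_u=\tau$, we have a feasible vector for $\tau$ with $r_z=1$. Thus $\rho_z(\tau)=1$. Each bank therefore changes its status at most twice, and at most $2n+1$ default sets occur.

Now let $D$ be the default set at some $\tau$. The equations $r_yl_y=a_y$ for $y\in D$ form a linear system $Mr_D=b$. Here $M$ has nonpositive off-diagonal entries, and $r_D$ and $b$ are positive. So $M\operatorname{diag}(r_D)$ is strictly diagonally dominant with a positive diagonal, and $\det M>0$.

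If $u\in D$, then $\tau$ occurs only in column $u$ of $M$. Otherwise it occurs only in $b$. In both cases, Cramer's rule expresses each $r_y$, and also $\tau r_u$, as an affine function divided by the affine function $\det M$. The default set is exactly $D$ if and only if $\det M>0$ and these expressions satisfy $0\le r_y<1$ on $D$ and $a_y\ge l_y$ outside $D$. These are linear inequalities in $\tau$, so they define an interval with rational endpoints of polynomial size.

To find all the intervals, we repeatedly solve the system at the midpoint of a maximal uncovered interval. Each step reveals a new default set. ∎

**Optimizing over the solutions.** This gives a full description of the case of one CDS.

**Theorem 3.** *In a regular system with one CDS, the solutions have at most $2n+1$ different default sets and form at most $4n+2$ connected components. The first nine objectives can be optimized exactly in polynomial time. MinDist can be optimized up to an additive error $\epsilon$, in time polynomial in the input size and $\log(1/\epsilon)$.*

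*Proof.* Let the CDS have weight $\delta$ and reference bank $w$. The solutions are the vectors $\rho(\tau)$ with $\tau=\delta(1-\rho_w(\tau))$. On each interval of Lemma 2, this is an equation of degree at most two. It either has at most two roots there, or it holds throughout, in which case we call the interval *full*. The endpoints of a full interval also give solutions, by Lemma 1.

On a full interval, the total payment, each equity and each difference of equities is a quotient of affine functions, and hence constant or strictly monotone. In particular, the four counting objectives are constant in its interior. So the first nine objectives, as well as the extreme equities of all banks, are optimized at one of the following candidates:

- a root in an interval that is not full;
- an endpoint or the midpoint of a full interval;
- an isolated zero of $q_v-q_{v'}$, or of the derivative of the unpaid amount, in a full interval.

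These are $O(n)$ numbers of degree at most two over $\mathbb Q$, so their objective values can be compared exactly. If $S$ is finite, we have listed all of it, and we evaluate MinDist numerically. ∎

## 5 Finding the best solution with two CDSs

### 5.1 Tools and gadgets

**Convex circuits.** A *convex circuit* in the variables $z_1,\dots,z_k$ is a straight-line program with inputs $\pm1,\pm z_1,\dots,\pm z_k$ and gates $f+f'$, $f/2$ and $f^+$. Intermediate values cannot be negated.

By doubling and halving, such a circuit can compute affine functions of the variables with dyadic coefficients, and it can multiply any value by a nonnegative dyadic number. Both take polynomial size. A circuit with $m$ gates is $2^m$-Lipschitz. For variables named $s$ or $s_i$, we will never use the negated input, so *we may substitute another convex circuit for such a variable.*

Debt networks can evaluate these circuits. We say that a bank *supplies* an input $z$ if it pays $c-z/4$ on each of two available unit debts, for a known constant $c\in[0,1]$. Whenever we do not specify the creditor of a debt, it is a new bank with funds 1 and no liabilities.

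**Lemma 4.** *Consider a convex circuit in $p\in[0,1]^k$, and suppose that every input $\pm p_i$ that it uses is supplied. In polynomial time, we can attach an acyclic, regular, unit-weight debt network with the following property. For each output gate $g$, some bank with an available unit debt has recovery rate $c-\sigma g(p)$. Here $c\in\{\frac34,1\}$ and $\sigma>0$ are known constants, and $\sigma g$ is 1-Lipschitz. If $g$ is a gate of type $f^+$, then $c=1$.*

The proof is in Appendix A.

**Ports.** Each CDS will be placed in a *port gadget* with three banks $u,u',v$. The CDS goes from $u$ to $v$, and has weight $\delta$ and reference bank $w$.

- Bank $u$ has funds 1 and a unit debt to $u'$.
- Bank $u'$ has funds 1 and four unit debts.
- Bank $v$ has funds $\eta\in(0,1]$ and four unit debts.

With $x=1-r_w$, the payment on the CDS and the recovery rates are
$$p=\frac{\delta x}{1+\delta x},\qquad r_u=1-p,\qquad r_{u'}=\frac12-\frac p4,\qquad r_v=\frac\eta4+\frac p4. \tag{1}$$
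Thus $u'$ supplies $p$ and $v$ supplies $-p$.

**Folding a parabola.** For $t\in[0,1]$, the iterated tent maps are $T_0(t)=t$ and $T_{j+1}=2\min(T_j,1-T_j)$. They are far from convex. Nevertheless, we can reach them through the following convex circuits in $(t,s)$:
$$A_0=s,\qquad A_{j+1}=(4A_j+1)^++(4H_j+1)^+-1,$$
$$H_0=s+2t-1,\qquad H_{j+1}=2A_j+2H_j+1.$$

**Lemma 5.** *Let $t\in[0,1]$.*

1. *If $s=-t^2$, then $A_j=-T_j^2$ and $H_j=-(1-T_j)^2$.*
2. *If $s=-t^2$ and $R=\sum_{i=1}^m2^{-i-1}A_{j+i}$, then $A_j+R$ is within $2^{-m}$ of $-T_j$, and $H_j+1+R$ is within $2^{-m}$ of $T_j$.*
3. *Let $2^m\kappa\ge3$. If $s+t^2\ge\kappa$, then $H_m\ge2$. If $s+t^2\le-\kappa$, then $H_m\le-2$.*

*Proof.* Part 1 holds for $j=0$. Assume that it holds for $j$, and write $T=T_j$. Of the two numbers $1-4T^2$ and $1-4(1-T)^2$, the larger is $1-T_{j+1}^2\ge0$ and the smaller is at most 0. This gives $A_{j+1}=-T_{j+1}^2$. Moreover, $H_{j+1}=-(1-2T)^2=-(1-T_{j+1})^2$.

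For part 2, let $P_j=T_j(1-T_j)\in[0,\frac14]$. Then
$$P_j=\tfrac12T_{j+1}-\tfrac14T_{j+1}^2=\tfrac12P_{j+1}-\tfrac14A_{j+1}.$$
Iterating gives $R=-P_j+2^{-m}P_{j+m}$. The claim follows from $A_j-P_j=-T_j$ and $H_j+1-P_j=T_j$.

For part 3, induction shows that $A_j$ and $H_j-2^js$ are nondecreasing in $s$. At $s=-t^2$ we have $H_m\in[-1,0]$, which gives both bounds. ∎

**Reading digits.** On the parabola we now have both signs of $T_j$, and the slope of $T_j$ reveals the $j$-th binary digit of $t$. Since digits are discontinuous, we read them at nine nearby places.

Divide $[0,1]^d$ into closed cubic *cells* of side $2^{-N}$, indexed by $\mu\in\{0,\dots,2^N-1\}^d$, and let $h=2^{-N-5}$. The nine *samples* of a point $t\in[0,1-9h]^d$ are the cubes
$$t+(jh,\dots,jh)+[0,h]^d,\qquad j=0,\dots,8.$$
A sample is *clean* if it is contained in a cell. Since $9h<2^{-N}$, each coordinate spoils at most one sample. So the number $b(t)$ of samples that are not clean is at most $d$. For a Boolean circuit $C$ on cell indices, let $n_C(t)$ be the number of clean samples whose cell is accepted by $C$.

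**Lemma 6.** *Given $C$, we can compute in polynomial time a convex circuit $\widehat C(t,s)$ and a rational $\kappa>0$ such that*
$$n_C(t)-\tfrac18\le\widehat C(t,s)\le n_C(t)+b(t)+\tfrac18$$
*whenever $t\in[0,1-9h]^d$ and $|s_i+t_i^2|\le\kappa$ for all $i$.*

The proof is in Appendix B.

### 5.2 A curved branching gadget

With unit weights, the branching gadget of [1, 3] has two CDSs and a line segment of solutions. In our version, the sellers of the CDSs cannot pay in full, which bends this segment into a hyperbola. A debt network then selects which points of the hyperbola remain solutions.

**Lemma 7.** *Let $g(t,s)$ be a convex circuit such that $G(t)=g(t,-t^2)$ is negative at $0$ and at $1$, and let $0<\eta\le10^{-3}$ be rational. In polynomial time, we can build a regular unit-weight system with two CDSs whose solutions correspond bijectively to*
$$\{0\}\cup\{t\in[0,1]:G(t)=0\}.$$
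*The CDS payments in solution $t$ are $p_1=\frac t3$ and $p_2=\frac{1-t}{3-t}$. For $i=1,2$, a bank $v_i$ has a spare unit debt on which it pays $(\eta+p_i)/4$. Only the funds depend on $\eta$.*

*Proof.* Take two ports with $\delta=1$ and reference banks $w_1,w_2$, and write $y_i=1-p_i$. By (1), we have $1/y_i=2-r_{w_i}$.

*Moving to the hyperbola.* Suppose that $y_1y_2=\frac23$ and $t=3p_1$. Then
$$y_2\cdot(1,\;t,\;-t^2)=(y_2,\;\;3y_2-2,\;\;12-6y_1-9y_2).$$
Replace the inputs $1,t,s$ of $g$ by the three affine functions on the right, and replace $-1,-t$ by the corresponding negatives. This gives a convex circuit $\tilde g(p)$. All gates are positively homogeneous, so $\tilde g=y_2G(t)$ on the hyperbola.

By Lemma 4, we obtain a debt that pays $c-\sigma\tilde g(p)$. We direct it to a bank $o$ with funds 1 and 32 unit debts, so that $r_o=(1+c-\sigma\tilde g)/32$.

*Closing the loop.* Each $w_i$ has a single unit debt, to a new bank with six unit debts. Five of these six go to separate banks that each have a single unit debt back to $w_i$. All of these auxiliary banks have funds $\eta$. If $E_i$ denotes the funds of $w_i$ plus its income from elsewhere, then
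$$r_{w_i}=\min\big(1,\;E_i+\tfrac56r_{w_i}+\tfrac{35}6\eta\big),\quad\text{or equivalently,}\quad r_{w_i}=\min(1,\;6E_i+35\eta).$$
Bank $w_2$ receives one debt of $v_1$, and has funds $\frac{1-73\eta}{12}$. Bank $w_1$ receives one debt of $v_2$ and one of $o$, and has funds $\frac{1-73\eta}{12}-\frac{1+c}{32}>0$. Each $v_i$ has now used three of its four debts. With $\lambda=3\sigma/16$, we get
$$r_{w_2}=\min\big(1,\tfrac12+\tfrac32p_1\big),\qquad r_{w_1}=\min\big(1,\tfrac12+\tfrac32p_2-\lambda\tilde g\big).$$
Every recovery rate is now determined by $p$. Hence the solutions correspond to the points $y\in(0,1]^2$ with
$$\frac1{y_2}=\max\big(1,\tfrac32y_1\big),\qquad\frac1{y_1}=\max\big(1,\tfrac32y_2+\lambda\tilde g\big). \tag{2}$$

*Solving the equations.* If $y_1<\frac23$, then $y_2=1$ and $\lambda\tilde g=\frac1{y_1}-\frac32>\frac23-y_1$. This is impossible, because $\lambda\tilde g$ is 1-Lipschitz and equals $\lambda G(1)<0$ at $y=(\frac23,1)$.

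So $t=3p_1\in[0,1]$, and the first equation says that $y_1y_2=\frac23$. The second becomes
$$1/y_1=\max\big(1,\;1/y_1+\lambda y_2G(t)\big).$$
For $t>0$, this holds exactly when $G(t)=0$. For $t=0$, it holds because $G(0)<0$. ∎

### 5.3 Example: exponentially many solutions

**Theorem 8.** *There are regular unit-weight systems with two CDSs whose solutions have $2^{\Omega(n)}$ different default sets.*

*Proof.* Apply Lemma 7 to $g=3H_m+1$ with $m\ge1$. Here $G=1-3(1-T_m)^2$, so $G(0)=G(1)=-2$. The zeros of $G$ are the $2^m$ points with $T_m=1-1/\sqrt3$. Each of them is determined by the set of indices $j<m$ with $T_j<\frac12$.

In the network of Appendix A, the bank of the gate $(4A_j+1)^+$ is in default exactly when $T_j<\frac12$. So these solutions have different default sets. The circuit has $O(m)$ gates and stores $O(1)$ values at a time, so the network has $O(m)$ banks. ∎

### 5.4 Hardness of all objectives

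**Theorem 9.** *For every fixed $\epsilon>0$, each of the ten objectives is NP-hard to approximate to an $n^{1-\epsilon}$ factor in regular unit-weight systems with two CDSs. Deciding whether such a system has more than one solution is also NP-hard.*

*Proof.* Let $\phi$ be a SAT formula of size $\ell$; we may assume that $\ell$ is large. Take $d=1$ and $N=2\ell+3$. Let $C$ accept the cells whose index, written with $N$ bits, consists of $01$, then $\ell$ bits that encode a satisfying assignment, then $\ell$ arbitrary bits, and finally $0$. All accepted cells lie in $[\frac14,\frac12]$. We apply Lemma 7 to
$$g(t,s)=3\,\widehat C(t/2,\;s/4)-13.$$

*The solution space.* By Lemma 6, $G(t)<0$ if no sample of $t/2$ is accepted, and $G(t)>0$ if all nine are. In particular, $G$ is negative on $[0,\frac13]$ and at 1.

The function $G$ has finitely many polynomial pieces. Each has the form $3f-13$, where $f$ has dyadic coefficients, so no piece vanishes identically. Hence $S$ is finite.

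We call $t=0$ the *trivial* solution. If $\phi$ is unsatisfiable, it is the only solution. If $\phi$ is satisfiable, then $G$ changes sign as $t/2$ moves from the left endpoint of an accepted cell to the left endpoint of the next cell, which is rejected. This gives at least $2^\ell$ nontrivial solutions.

The trivial solution has $p_1=0$ and $p_2=\frac13$. Every other solution has $t\ge\frac13$, and therefore $p_1\ge\frac19$ and $p_2\le\frac14$.

*Representing the objectives.* Direct the spare debt of $v_2$ to a bank $z'$ with funds $\frac{15}{16}-\frac\eta4$ and one unit debt. Its equity is $\frac1{48}$ in the trivial solution, and 0 in all others.

Let $m\ge\ell$ be a polynomial bound on the number of banks and contracts so far. Fix an integer $k>1/\epsilon$, and set $\Lambda=m^k$ and $\eta=1/(1000\Lambda^2)$. Route the spare debt of $v_1$ through a path of new banks $z_1,\dots,z_\Lambda$, each with one unit debt. Bank $z_1$ has funds $\frac{35}{36}$, and the others have funds $\eta$. These additions do not affect the rest of the system.

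In a nontrivial solution, $z_1$ receives at least $\frac1{36}$. Then the whole path is solvent, and $z_2,\dots,z_\Lambda$ have equity $\eta$. In the trivial solution, every bank on the path has recovery rate at most $\frac{35}{36}+\Lambda\eta\le\frac{71}{72}$.

For MaxPaid only, we give $z_1$ funds $\eta$ instead. The path then pays at most 1 in total in the trivial solution, and at least $\Lambda/36$ in every other solution.

If $\phi$ is satisfiable, we thus have the following values.

| Objective | Trivial solution | Any other solution |
|---|---|---|
| MinDefault, MinLeastPrefer | $\ge\Lambda-1$ | $\le m+1$ |
| MaxSurviving, MaxPrefer | $\le m+1$ | $\ge\Lambda-1$ |
| MinUnpaid | $\ge\Lambda/72$ | $\le m$ |
| MaxPaid | $\le m+1$ | $\ge\Lambda/36$ |
| MaxEquity$(z_2)$ | $0$ | $\eta$ |
| MinEquity$(z')$, MinDiff$(z',u_1)$ | $1/48$ | $0$ |
| MinDist | $\ge\Lambda/144$ | $\le m+1$ |

For MinDiff, note that the seller $u_1$ always has equity 0. For MinDist, all nontrivial solutions agree on the path, so each has average distance at most $m+\Lambda/2^\ell\le m+1$. The trivial solution is at distance at least $\Lambda/72$ from each of them.

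Since $n\le2\Lambda$, the ratio in every row is either infinite or $\Omega(n^{1-1/k})$. This exceeds $n^{1-\epsilon}$ for large $\ell$. An approximation algorithm therefore returns a nontrivial solution exactly when $\phi$ is satisfiable. ∎

The algorithm does not need to output many digits for this reduction to work. We have $r_{w_2}=\frac12$ in the trivial solution and $r_{w_2}\ge\frac23$ in all others. Moreover, all funds have polynomially bounded numerators and denominators, so the hardness does not come from large numbers in the input.

### 5.5 Restricted network structure

The work of [1] also studies *RFC systems*. These are defined through the dependency graph, which has edges from debtors to creditors, and from the reference bank of a CDS to both of its parties. In an RFC system, no directed cycle contains a *red* edge. Only an edge from a reference bank to the holder of the CDS can be red. If we drop regularity, two CDSs are enough in this setting as well.

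**Theorem 10.** *MinDefault and MaxSurviving are NP-hard to approximate to an $n^{1-\epsilon}$ factor in unit-weight RFC systems with two CDSs, even if both have the same reference bank.*

*Proof.* Let $w$ and $w'$ have no funds and owe 1 to each other. Then $t=1-r_w$ can take any value in $[0,1]$. Attach two ports with $\delta=1$ and reference bank $w$, but give the second seller funds 2. The CDS payments are $p_1=t/(1+t)$ and $p_2=t$, and the inputs $\pm p_1$ and $-p_2$ are supplied. We have
$$\tfrac1{1+t}\,(1,\;t,\;-t^2)=(1-p_1,\;\;p_1,\;\;p_1-p_2).$$

Define $g$ as in Theorem 9, but with the complement of $C$, and substitute these three functions for its inputs as before. Lemma 4 gives a debt that pays $1-\sigma G(t)^+/(1+t)$. Route it through a path of $\Lambda=m^k$ banks with no funds. These banks are all in default if $G(t)>0$, and all solvent otherwise.

By Lemma 6, some $t$ has $G(t)\le0$ if and only if $\phi$ is satisfiable. This gives the same gap as before. The only cycle in the dependency graph consists of the two debts between $w$ and $w'$. ∎

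## 6 Finding an arbitrary solution

We now drop the objective function. The input is a regular system and a rational $\epsilon>0$ in binary, and the task is to find any $\epsilon$-solution.

### 6.1 Three CDSs

We reduce from the following problem, which Chen and Deng [13] proved PPAD-complete. A Boolean circuit assigns a color from $\{0,1,2\}$ to each $\mu\in\{0,\dots,2^N-1\}^2$. The color is 1 if $\mu_1=0$, it is 2 if $\mu_2=0<\mu_1$, and it is 0 on the rest of the boundary. The task is to find a $2\times2$ block that contains all three colors.

To apply Lemma 6, we need four numbers $t_1,s_1,t_2,s_2$ that lie near two parabolas, but we only have three CDS payments. The way out is that $s_2$ is never negated, so it can be the output of a circuit. We take $s_2=H_m(t_1,s_1)$, which is a strongly magnified measure of the deviation from the first parabola. A single constraint then keeps both pairs near their parabolas.

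**Theorem 11.** *Finding an $\epsilon$-solution, with $\epsilon$ given in binary, is PPAD-complete for regular systems with three CDSs. This holds even if all debts have weight 1.*

*Proof.* In a regular system, $\Phi$ is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Finding a point that such a map moves by at most $\epsilon$ is in PPAD [18]; see also [7]. It remains to prove hardness.

*The circuits.* View the coloring as a coloring of the cells, with $d=2$. Let $C_1$, $C_2$ and $C_{12}$ accept the cells of color 1, of color 2, and of either of these colors. Take a value $\kappa\le\frac12$ that is valid in Lemma 6 for all three, and the least $m$ with $2^m\kappa\ge3$. Define the following convex circuits in $p\in[0,1]^3$, where $i=1,2$:
$$t_i=(1-9h)p_i,\qquad s_1=1-3p_3,\qquad s_2=H_m(t_1,s_1),$$
$$g_i=\widehat C_i(t,s)+\widehat C_{12}(t,s)-9,\qquad g_3=H_m(t_2,s_2).$$

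*The network.* Take three ports with $\eta=1$. Lemma 4 gives banks $w_1,w_2,w_3$ with recovery rates $1-\sigma_ig_i(p)^+$. We make $w_i$ the reference bank of port $i$. The CDS of this port gets weight $\delta_i=4/(\gamma\sigma_i)$, where $\gamma=2^{-N-2}$. Let $W=\delta_1+\delta_2+\delta_3$, and choose $\epsilon$ such that $2^n(W+4)\epsilon=\gamma/W$. All these numbers have polynomial bit length.

Let $r$ be an $\epsilon$-solution. Put $x_i=1-r_{w_i}$ and $p_i=\delta_ix_i/(1+\delta_ix_i)$. The six payments of the three sellers deviate from their ideal values $p_i$ and $1-p_i$ by at most $(W+3)\epsilon$ in total.

Process the other banks in topological order, and compare each recovery rate with its ideal value for $p$. Since the debts have unit weight, each deviation is at most $\epsilon$ plus the sum of all earlier deviations. Hence no deviation exceeds $2^n(W+4)\epsilon$. It follows that $\delta_ix_i$ is within $\gamma$ of $\frac4\gamma g_i(p)^+$. For $i=1,2,3$, this gives
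$$g_i(p)\le0\;\Rightarrow\;p_i<\gamma,\qquad\quad g_i(p)\ge\tfrac12\;\Rightarrow\;p_i>1-\gamma. \tag{3}$$

*Both pairs are near their parabolas.* We repeatedly use part 3 of Lemma 5. If $p_3<\gamma$, then $s_1>\frac12$, so $s_2\ge2$, so $g_3\ge2$. If $p_3>1-\gamma$, then $s_1<-\frac32$, so $s_2\le-2$, so $g_3\le-2$. Both cases contradict (3).

Hence $\gamma\le p_3\le1-\gamma$, and (3) gives $0<g_3<\frac12$. This forces $|s_2+t_2^2|<\kappa$. In particular $|s_2|<2$, which in turn forces $|s_1+t_1^2|<\kappa$. Thus Lemma 6 applies.

*All three colors occur.* Let $n_0,n_1,n_2$ be the numbers of clean samples of each color. Their sum is $9-b(t)\ge7$. Lemma 6 shows that $g_i$ is within $b(t)+\frac14\le\frac94$ of $n_i-n_0$. By (3), we get for $i=1,2$ that
$$p_i\ge\gamma\;\Rightarrow\;n_i\ge n_0-2,\qquad\quad p_i\le1-\gamma\;\Rightarrow\;n_i\le n_0+2. \tag{4}$$
Since $\gamma+9h<2^{-N}$, all clean samples have $\mu_i=0$ if $p_i<\gamma$, and $\mu_i=2^N-1$ if $p_i>1-\gamma$. We exclude these four cases in turn, using (4).

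1. If $p_1<\gamma$, then $n_0=0$ and $n_1\ge7$, a contradiction.
2. If $p_2<\gamma$, then $n_0=0$, so $n_2\le2$ and $n_1\ge5$. This forces $p_1>1-\gamma$. But then all clean samples have color 2.
3. If $p_1>1-\gamma$, then $n_1=0$, so $n_0\le2$ and $n_2\ge5$. This forces $p_2>1-\gamma$. But then all clean samples have color 0.
4. If $p_2>1-\gamma$, then $n_2=0$, so $n_0\le2$ and $n_1\ge5$. This leads to case 3.

Therefore $|n_i-n_0|\le2$ for $i=1,2$. If one of the three counts were zero, their sum would be at most 6. So the clean samples carry all three colors. Their cells lie in a $2\times2$ block, which we can compute from $r$. ∎

### 6.2 Two CDSs: an efficient algorithm

Finally, we show that Theorem 11 needs all three CDSs, and also that their reference banks must be distinct, unless PPAD can be solved in polynomial time.

**Theorem 12.** *Consider a regular system in which all CDSs except at most one have the same reference bank. An $\epsilon$-solution can be found in time polynomial in the input size and $\log(1/\epsilon)$. In particular, this holds for every regular system with two CDSs.*

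*Proof.* Single out one CDS, with reference bank $w'$, so that all the others refer to the same bank $w$. For $(x,y)\in[0,1]^2$, replace this CDS by a debt of $y$ times its weight. Replace every other CDS by a debt of $x$ times its weight. Let $\rho(x,y)$ be the solution of the resulting system, and define
$$F(x,y)=\big(x-1+\rho_w(x,y),\;\;y-1+\rho_{w'}(x,y)\big).$$

Let $W$ be the total weight of the CDSs, and let $L=1+W/e_{\min}$. By Lemma 1, $F$ is $L$-Lipschitz. At $r=\rho(x,y)$, the true liabilities differ from the substituted ones by at most $W\|F(x,y)\|$ in total. For $a\ge e_{\min}$, the function $\min(1,a/l)$ is $(1/e_{\min})$-Lipschitz in each argument. Hence $\rho(x,y)$ is an $\epsilon$-solution whenever $\|F(x,y)\|\le\epsilon/L$.

For a fixed rational $x$, only one debt varies with $y$. Lemma 2 then describes $F(x,\cdot)$ by at most $2n+1$ rational pieces of degree at most two. So we can *test* in polynomial time whether some $y$ has $\|F(x,y)\|\le\epsilon/(2L)$. If the test succeeds, we approximate such a $y$ to within $\epsilon/(2L^2)$ and are done.

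Suppose that the test fails at $x$. Then the path $F(x,\cdot)$ avoids the origin. It starts in the closed lower half-plane and ends in the closed upper half-plane. Follow its polar angle continuously, starting in $[-\pi,0]$. The angle ends in $2\pi j(x)+[0,\pi]$ for a unique integer $j(x)$. We can compute $j(x)$ from the sequence of quadrants and half-axes that the path visits, by sorting the roots of $O(n)$ quadratics.

We first run the test at $x=0$ and $x=1$. Suppose that it fails at both. The first coordinate of $F$ is nonpositive for $x=0$ and nonnegative for $x=1$, so $j(0)=-1$ and $j(1)=0$. We now bisect, testing each midpoint and keeping an interval whose endpoints have different values of $j$.

The vertical strip over this interval always contains a zero of $F$. Otherwise the angle could be chosen continuously on the whole strip, and $j$ would be constant. So once the interval has length at most $\epsilon/(2L^2)$, the test cannot have failed at its endpoints. The algorithm therefore stops after $O(\log(2+L/\epsilon))$ tests. ∎

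## Appendix A: Debt gadgets for convex circuits

*Proof of Lemma 4.* By inserting identity gates, we arrange the circuit in levels, with the inputs on level 0. Every gate reads one value, or two distinct values, from the preceding level, and every value is read at most twice.

Two levels per original gate suffice for this. The first duplicates the operands, the second applies the gate, and both carry along all values that are still needed. A circuit with $m$ gates that stores at most $b$ values at a time thus becomes a circuit with $O(mb)$ gates.

A value $f$ on level $j$ satisfies $|f|\le2^j$ and is $2^j$-Lipschitz in $p$. Let $\sigma_j=4^{-j-1}$. Then $|\sigma_jf|\le\frac14$, and $\sigma_jf$ is 1-Lipschitz. We represent $f$ by a bank that pays $c_f-\sigma_jf$ on each of its unit debts, for a constant $c_f\in[0,1]$.

On level 0, the inputs $\pm p_i$ are supplied in this form. The inputs $1$ and $-1$ are represented by banks with four unit debts and funds 1 and 3, respectively, so that $c=\frac12$.

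The bank of a gate on level $j+1$ receives one debt from each of its operands, and is defined as follows.

| Gate | Funds | Unit debts | Recovery rate |
|---|---|---|---|
| $f$ | $3-c_f$ | 4 | $\frac34-\sigma_{j+1}f$ |
| $f+f'$ | $3-c_f-c_{f'}$ | 4 | $\frac34-\sigma_{j+1}(f+f')$ |
| $f/2$ | $6-c_f$ | 8 | $\frac34-\sigma_{j+1}f/2$ |
| $f^+$ | $4-c_f$ | 4 | $1-\sigma_{j+1}f^+$ |

In the first three rows, the stated rate is the ratio of assets to liabilities, and it lies in $[\frac12,1]$. In the last row, this ratio is $1-\sigma_{j+1}f$, and truncating it at 1 gives the stated rate. Every new bank has funds at least 1, and at most two debts of each bank are used by the next level. ∎

## Appendix B: Evaluating Boolean circuits on the parabola

*Proof of Lemma 6.* We first build an ideal circuit that has the exact values $\pm T_j(t_i+kh)$ as additional inputs, for $1\le j\le N$ and $0\le k\le9$.

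*Digits.* On the interval $[\nu2^{-j},(\nu+1)2^{-j}]$, the function $T_j$ is affine with slope $(-1)^\nu2^j$. Therefore
$$\beta_j(x)=\frac12-\frac{T_j(x+h)-T_j(x)}{2^{j+1}h}$$
is the average of the $j$-th binary digit over $[x,x+h]$. It always lies in $[0,1]$. For a clean sample, it equals the corresponding bit of the cell index. Both $\beta_j$ and $1-\beta_j$ are nonnegative dyadic combinations of the inputs.

*Gates.* We may assume that $C$ consists of NOT and AND gates. We represent each wire by a pair $(f,\bar f)$ with the invariant $f,\bar f\ge0$ and $f+\bar f\le1$. The input wires are the pairs $(\beta_j,1-\beta_j)$.

A NOT gate swaps the two components. An AND gate maps $(f,\bar f)$ and $(g,\bar g)$ to
$$\big((f+g-1)^+,\;\;\bar f+(f+\bar g-1)^+\big).$$
This is correct on the Boolean pairs $(1,0)$ and $(0,1)$. It also preserves the invariant, because the two truncated terms sum to at most $f$. Indeed, each is at most $f$, and if both are positive, their sum is at most $2f-1\le f$.

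We evaluate $C$ in this way on each of the nine samples, and add the first components of the results. A clean sample contributes its correct Boolean value, and any other sample contributes a number in $[0,1]$. The sum therefore lies between $n_C(t)$ and $n_C(t)+b(t)$.

*Errors.* Suppose that the ideal circuit has $m_1$ gates. Replace each input $\pm T_j(t_i+c)$, where $c=kh$, by the circuit from part 2 of Lemma 5 with $m=m_1+4$, evaluated at
$$(t_i+c,\;\;s_i-2ct_i-c^2).$$
If $s_i=-t_i^2$, this point lies on the parabola. Each replaced input is then accurate to $2^{-m_1-4}$, so the output changes by at most $\frac1{16}$.

The resulting convex circuit is $\widehat C$. It has polynomial size $m_2$, and it does not use any input $-s_i$. With $\kappa=2^{-m_2-4}$, moving each $s_i$ by at most $\kappa$ changes the output by at most another $\frac1{16}$. ∎
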